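\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\TECSP}{\mathrm{TECSP}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Q}{\mathbb{Q}}

\title{Two-edge-connected subgraphs and sign patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how the difficulty of optimizing over the $2$-edge-connected subgraph polytope depends on the graph $G^+$ of edges with positive weight. We show that the problem is polynomial for a hereditary class of graphs $G^+$ if the class has bounded induced matching number, and NP-hard otherwise. More precisely, we give an $n^{O(\kappa)}$ algorithm, where $\kappa$ counts the components and branch vertices of the bridge forest of $G^+$, and we prove W[1]-hardness in $\kappa$. It follows that all valid inequalities whose positive support is covered by $k$ vertices can be separated in time $n^{O(k)}$. The main step is a deterministic $n^{O(k)}$ algorithm for a cheapest $2$-edge-connected subgraph through $k$ given vertices. Earlier algorithms for this problem were randomized and, for general costs, approximate.
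\end{abstract}

\maketitle

\section{Introduction}

When a network does not have to reach every vertex, some connections bring a profit, while others are built only to make the network reliable. Bruckamp, Chimani, and Juhnke \cite{BCJ24} model this by maximizing a weight function $w$ of arbitrary signs over the polytope
\[
\TECSP(G)=\mathrm{conv}\{\chi^H\mid H\subseteq G\text{ is $2$-edge-connected}\}.
\]
In each of their facets, the edges with a positive coefficient form a very simple graph. There is one such edge in an asymmetric cut inequality, and there are two in a connectivity cut inequality. They form a matching in a coparallel class inequality, and a star in an odd star inequality. This suggests the question studied here. Let $G^+$ be the graph formed by the edges with $w_e>0$. \emph{For which graphs $G^+$ can we optimize efficiently, whatever the rest of $G$ and the magnitudes of the weights are?}

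We answer this for all classes of graphs that are closed under induced subgraphs: the dividing line is the induced matching number (Theorem~\ref{dichotomy}). Our algorithm works with a finer parameter $\kappa(G^+)$, which is also bounded, for example, for all subdivided stars (Theorem~\ref{main}). Its exponent has to depend on $\kappa$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{w1}).

In \cite{BCJ24}, further classes of valid inequalities are asked for, and odd star inequalities are defined only for complete graphs. We show that in every graph one can separate \emph{all} valid inequalities whose positive support is a star, or a union of a fixed number of stars (Theorem~\ref{separation}). Earlier polyhedral results mostly restrict $G$ instead, to series-parallel graphs for the spanning and Steiner variants \cite{Mah94,BM97}, and to cacti for $\TECSP(G)$ \cite{BCJ23}.

In \cite{MRR03}, McCormick, Rao, and Rinaldi classify the sign patterns of the maximum cut problem, and we owe the form of our question to them. There, the deciding parameter is the ordinary matching number of $G^+$.

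If $G^+$ is a matching of $k$ heavy edges, our problem contains the search for a cheapest $2$-edge-connected subgraph through $k$ terminals. For fixed $k$, Bansal, Cheriyan, Grout, and Ibrahimpur \cite{BCGI23} give a randomized polynomial algorithm for unit costs and a randomized approximation scheme for general costs. They use ear decompositions to reduce to the algebraic algorithm of \cite{BHT12} for a shortest cycle through given vertices. To our knowledge, for general fixed $k$, no deterministic polynomial algorithm was known even for unit costs, and no exact one for general costs. Theorem~\ref{steiner} provides both. We keep their reduction to cycles, but show that a cycle which is optimal among all $2$-edge-connected subgraphs can be assembled from $O(k)$ shortest paths and minimum cost flows. The corresponding problem for strongly connected subgraphs of digraphs is solved in \cite{FR06}.

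If $G^+$ is a star of heavy edges, we obtain the \emph{terminal backup problem}. Its solutions split into pairs and triples of terminals \cite{XAC08}, and it is solved in \cite{AK11}; see also \cite{SZ23}. We use both the splitting idea and the algorithm of \cite{AK11}. If $G^+$ is any tree of heavy edges, we obtain the \emph{Steiner tree augmentation problem} of \cite{RZZ23}. Without Steiner vertices, exact algorithms are known for trees with few leaves \cite{Nut17} and for subdivided stars \cite{FGKS18}. Theorem~\ref{main} allows Steiner vertices and any fixed number of branch vertices.

\smallskip
\noindent\textbf{Organization.} Section~\ref{prelim} fixes notation and introduces $\kappa$. Section~\ref{terminals} solves the problem with a bounded number of terminals. Section~\ref{signs} treats easy and hard sign patterns, and Section~\ref{sep} derives the separation result. Open questions are collected in Section~\ref{conclusion}.

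\section{Preliminaries}\label{prelim}

Graphs may have parallel edges. The empty graph and a single vertex count as $2$-edge-connected. We often identify a subgraph with its edge set, and $P[x,y]$ denotes the subpath of a path $P$ between $x$ and $y$. We write $[m]=\{1,\dots,m\}$ and $n=|V(G)|+|E(G)|$. All algorithms are deterministic, and running times omit a polynomial in the encoding length of the weights. For minimum cost flows and their potentials we refer to \cite{Sch03}. The following facts are used without mention.

\begin{observation}
\begin{enumerate}[(i)]
\item Identifying vertices preserves $2$-edge-connectivity. If $Z\subseteq H$ and $H/Z$ are $2$-edge-connected, then so is $H$.
\item The edges of a closed walk that traverses no edge in both directions form a $2$-edge-connected graph.
\item Being joined by two edge-disjoint paths is an equivalence relation, whose classes induce $2$-edge-connected subgraphs. A vertex with two edge-disjoint paths to a class belongs to it.
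\end{enumerate}
\end{observation}

\subsection{The bridge forest}

We assume that $G^+$ has at least one edge and no isolated vertices. Contracting all edges that lie on cycles of $G^+$ gives its \emph{bridge forest} $F$. A \emph{branch vertex} is a vertex of degree at least three in $F$. We set
\[
\kappa(G^+)=\#\{\text{components of }F\}+\#\{\text{branch vertices of }F\}.
\]

\begin{observation}\label{induced}
If a largest induced matching of $G^+$ has $\nu$ edges, then $\kappa(G^+)\le4\nu$.
\end{observation}

\begin{proof}
There are at most $\nu$ components. Root each tree of $F$, and choose for every branch vertex an edge to one of its children. The edges chosen at vertices of equal depth modulo $3$ form an induced matching of $F$, and hence of $G^+$. So there are at most $3\nu$ branch vertices.
\end{proof}

We need one result on hypergraph matchings.

\begin{theorem}[\cite{AK11}]\label{simplex}
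Consider a hypergraph whose edges have size $2$ or $3$ and nonnegative costs $g$. Suppose that for every edge $\{i,j,l\}$ its three pairs are edges as well, and
\[
g(\{i,j\})+g(\{j,l\})+g(\{i,l\})\le 2g(\{i,j,l\}).
\]
Then a cheapest perfect matching can be found in polynomial time.
\end{theorem}

Negative costs can be allowed, since adding $M|K|$ to the cost of each edge $K$ preserves the hypothesis and the optimal matchings. Edges of size $1$ can be allowed as well: take two copies of the hypergraph, and replace the two copies of $\{i\}$ by one edge of cost $2g(\{i\})$ between them. This doubles the optimum.

\section{A bounded number of terminals}\label{terminals}

\begin{theorem}\label{steiner}
Given a graph $G$, costs $c\colon E(G)\to\Q_{\ge0}$, and a set $R$ of $k$ terminals, one can find a cheapest $2$-edge-connected subgraph containing $R$, or decide that none exists, in time $n^{O(k)}$.
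\end{theorem}

The main case is that of a cycle. We call $(G,c,R)$ a \emph{cycle instance} if $k\ge2$ and the following conditions hold:
\begin{itemize}
\item all costs are positive, and distinct edge sets have distinct costs;
\item the cheapest $2$-edge-connected subgraph containing $R$ is a cycle $C$;
\item no two terminals are adjacent on $C$.
\end{itemize}
The terminals divide $C$ into $k$ paths, called \emph{segments}. A path is \emph{bent} if it is not the shortest path between its ends in $G$. A segment can contain many disjoint bent subpaths, because a shortcut is useless if it shares an edge with another part of $C$ and turns this edge into a bridge. We first locate these obstructions. Until Section~\ref{algo}, we fix a cycle instance with $k\ge3$ and assume that $G$ is connected.

\subsection{Potentials and partners}

An edge $uv$ is \emph{steep} for $\varphi\colon V(G)\to\Q$ if $|\varphi(u)-\varphi(v)|>c_{uv}$. If an edge is steep for none of several functions, it is not steep for their maximum or minimum. If $G-K$ has no steep edge and $I$ is a $u$--$v$ path in $G-K$ with $|\varphi(u)-\varphi(v)|=c(I)$, then $I$ is the shortest $u$--$v$ path in $G-K$.

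Let $A$ be a segment with ends $t$ and $s$, and let $P$ be the other $t$--$s$ path of $C$. Direct the edges of $P$ towards $t$ and give them length $0$. Replace every other edge $e$ by two opposite arcs of length $c_e$. Let $\varphi_{A,t}(v)$ be the distance from $t$ to $v$ in this digraph.

\begin{lemma}\label{potential}
Let $\varphi=\varphi_{A,t}$, let $B$ be the other segment at $s$, and let $r$ be the other end of $B$.
\begin{enumerate}[(i)]
\item $\varphi$ is nondecreasing along $P$ from $t$ to $s$, and only edges of $P$ are steep.
\item $\varphi(x)=c(A[t,x])$ for all $x\in V(A)$.
\item There are a vertex $y\in V(B)$ with $\varphi(y)=\varphi(r)$ and an edge set $X$ with $c(X)\le\varphi(r)$ such that $P[t,y]\cup X$ is $2$-edge-connected.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the triangle inequality. Suppose that $Q$ is a shortest directed path from $t$ to some $y\in V(P)$ and uses no edge of $P[y,s]$. Put $X=E(Q)\setminus E(P)$, so that $c(X)=\varphi(y)$. Following $Q$ and then $P$ back to $t$ is a closed walk that traverses no edge in both directions. Hence $P[t,y]\cup X$ is $2$-edge-connected.

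For $y=s$ this graph contains $R$, so $\varphi(s)\ge c(A)$. Since no edge of $A$ is steep, (ii) follows. For (iii), let $y$ be the first vertex of $B$ on a shortest directed path from $t$ to $r$. Then $\varphi(y)\le\varphi(r)$, and equality holds by (i).
\end{proof}

Let $I$ be a subpath of $A$ with at least one edge, and let $\alpha<\beta$ be the values of $\varphi_{A,t}$ at its ends. The \emph{$t$-partner} of $I$ is the subpath $J$ of $P$ from the last vertex with value at most $\alpha$ to the first vertex with value at least $\beta$. Thus $I$ has two partners, one for each end of $A$. The two remaining paths of $C$, which may be single vertices, are the \emph{arcs between} $I$ and $J$. Truncating $\varphi_{A,t}$ to the interval $[\alpha,\beta]$ shows the following.

\begin{observation}\label{window}
Let $J$ be a partner of $I$. There is a function that is $0$ on a prescribed arc between $I$ and $J$, is $c(I)$ on the other arc, and has steep edges only in $J$. In particular, $I$ is a shortest path in $G-K$ whenever $K$ contains the edges of $J$ and no edge of $I$.
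\end{observation}

\begin{lemma}\label{crossing}
Let $J$ and $J'$ be partners of $I$ and $I'$, respectively. If $I,I',J,J'$ are edge-disjoint and appear on $C$ in this cyclic order, then $I$ and $I'$ are not both bent.
\end{lemma}

\begin{proof}
By symmetry, assume $c(I)\le c(I')$. Choose functions $\psi$ and $\psi'$ for the two pairs by Observation~\ref{window}, such that $\psi=0$ on $I'$ and $\psi'=0$ on $I$. Then $\psi=c(I)$ on $J'$ and $\psi'=c(I')$ on $J$. The function
\[
\min\{c(I),\max\{\psi,\psi'\}\}
\]
is therefore constant on $J\cup J'$, and so it has no steep edge at all. It agrees with $\psi$ on $I$. Hence $I$ is a shortest path.
\end{proof}

\subsection{Constructing one segment}

\begin{definition}
An edge set is \emph{$\ell$-constructible} if it is obtained in at most $\ell$ steps, each of which produces one of the following:
\begin{enumerate}[(a)]
\item a single edge, the union of two earlier sets, or a subpath of an earlier path;
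\item the shortest path between two chosen vertices in $G-K$;
\item the cheapest union of two edge-disjoint paths in $G-K$ from one chosen vertex to two chosen vertices.
\end{enumerate}
Here $K$ is empty or an earlier set.
\end{definition}

Step (c) is a minimum cost flow problem, so all $\ell$-constructible sets can be listed in time $n^{O(\ell)}$. Below, $O(1)$ stands for an absolute constant, independent of $k$.

In the notation of Lemma~\ref{potential}, let $a_0$ be the vertex of $A$ closest to $t$ with $\varphi_{A,t}(a_0)\ge\varphi_{A,t}(r)$. We call $A[a_0,s]$ the \emph{$s$-tail} of $A$.

\begin{lemma}\label{tail}
Every tail is $O(1)$-constructible.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{A,t}$ and $\varphi'=\varphi_{B,r}$, and let $W$ be the $t$--$r$ path of $C$ that avoids $s$. It contains all terminals except $s$. Let $B[b_0,s]$ be the $s$-tail of $B$. Lemma~\ref{potential} gives vertices $y\in V(B)$ and $y'\in V(A)$ with $\varphi(y)=\varphi(r)$ and $\varphi'(y')=\varphi'(t)$. It also gives $2$-edge-connected graphs
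\[
Z=W\cup B[r,y]\cup X\quad\text{and}\quad Z'=W\cup A[t,y']\cup X'
\]
with $c(X)\le c(A[t,a_0])$ and $c(X')\le c(B[r,b_0])$. Let $a$ be the one of $a_0,y'$ that is closer to $s$, and let $b$ be the one of $b_0,y$ that is closer to $s$.

\medskip\noindent\textbf{Claim 1}: One of $A[a_0,s]$ and $B[b,s]$ is $O(1)$-constructible.

\medskip\noindent\textit{Proof.} We may assume $a_0\ne s$ and $b\ne s$. Then also $a\ne s$, because $y'=s$ would imply $b_0=s$. So the paths $A^*=A[t,a]$ and $B^*=B[r,b]$ are vertex-disjoint. Let $\tilde c$ be $0$ on their edges and equal to $c$ elsewhere. Let $T$ be the vertex set of $A[t,y']\cup W\cup B[r,y]$, and put
\[
\gamma=c(A[a,s])+c(B[b,s])=c(C)-c(A^*)-c(W)-c(B^*).
\]
Let $D$ be a $\tilde c$-cheapest union of two edge-disjoint paths from $s$ to $T$, each meeting $T$ only in its last vertex. The paths $A[s,y']$ and $B[s,y]$ show that $\tilde c(D)\le\gamma$. Suppose that $\tilde c(D)<\gamma$.

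If $D$ has no vertex on $A^*$, then both its paths end in $Z$. So $D\cup Z$ is $2$-edge-connected and contains $R$. Its cost is at most $\tilde c(D)+c(B^*)+c(W)+c(X)<c(C)$, a contradiction. Using $Z'$, we see in the same way that $D$ meets $B^*$.

Let $x$ be the vertex of $D$ on $A^*$ closest to $t$, and let $x'$ be the vertex of $D$ on $B^*$ closest to $r$. Suppose that one path of $D$ contains $x$ and the other contains $x'$. Stop them there and continue along $A^*$ to $t$ and along $B^*$ to $r$. Together with $W$, this gives a closed trail through $R$ that is cheaper than $C$, which is impossible. So $x$ and $x'$ lie on the same path, say with $x$ first. Reroute this path from $x$ along $A^*$ towards $t$ until it reaches $T$. The added edges are free and not in $D$, while the removed part between $x$ and $x'$ contains an edge outside $A^*\cup B^*$. This contradicts the choice of $D$.

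Thus $A[s,y']$ and $B[s,y]$ form a $\tilde c$-cheapest flow of value $2$ from $s$ to $T$, with unit capacities. By duality there is a function $\pi$ with three properties. It is constant on $T$. No edge outside these two paths is steep. Along the two paths, away from $s$, it increases by at least $\tilde c_e$ on each edge $e$.

Let $\lambda=\min\{\pi(a),\pi(b)\}$. Let $a^*$ and $b^*$ be the last vertices of $A[s,a]$ and $B[s,b]$ with $\pi\le\lambda$. Let $K$ consist of the edge of $A$ following $a^*$ and the edge of $B$ following $b^*$, as far as they exist. The function $\min\{\pi,\lambda\}$ is constant on the part of $C$ beyond these edges. In $G-K$, it is therefore steep only on $A[s,a^*]\cup B[s,b^*]$, where it increases by at least $c_e$ on each edge $e$. It thus certifies that this union is the cheapest pair of edge-disjoint paths from $s$ to $a^*$ and $b^*$ in $G-K$. So the union is $O(1)$-constructible.

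If $\pi(b)\le\pi(a)$, then $b^*=b$. Otherwise $a^*=a$, and $\pi(a)$ is smaller than the value of $\pi$ on $T$. Then $a\neq y'$, so $a=a_0$. \hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2}: If $B[b,s]$ is $O(1)$-constructible, then so is $A[a_0,s]$.

\medskip\noindent\textit{Proof.} Assume $a_0\ne s$. Since $\varphi(y)\le\varphi(a_0)$, the $t$-partner of $A[a_0,s]$ lies in $B[y,s]$. If $b=y$, we are done by Observation~\ref{window}. Otherwise $b=b_0\ne r$. Let $b'$ be the neighbor of $b_0$ on $B$ towards $r$. If $B[b',r]$ is not bent, then all of $B$ is $O(1)$-constructible, and we are done as before.

So let $I'=B[b',b_1]$ be the minimal bent initial subpath of $B[b',r]$. It is a shortest path plus one edge, so $B[b_1,s]$ is $O(1)$-constructible. The $r$-partner $J'$ of $I'$ lies in $W$, because $\varphi'(b')<\varphi'(t)$.

Let $I_1$ and $I_2$ be the parts of $A[a_0,s]$ on which $\varphi\le\varphi(b_1)$ and $\varphi\ge\varphi(b_1)$, respectively. They miss at most one edge of $A[a_0,s]$, and we ignore a part without edges. The $t$-partner of $I_2$ lies in $B[b_1,s]$, so $I_2$ is $O(1)$-constructible. The $t$-partner $J_1$ of $I_1$ lies in $B[r,b_1]$. Hence $I_1,I',J_1,J'$ appear in this cyclic order, and $I_1$ is a shortest path by Lemma~\ref{crossing}. \hfill$\blacksquare$

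\medskip
The two claims prove the lemma.
\end{proof}

\begin{lemma}\label{segment}
Some segment is $O(1)$-constructible.
\end{lemma}

\begin{proof}
Let $I$ be a bent subpath of a segment, $J$ a partner of $I$, and $X$ an arc between them. We call the walk $IXJ$ a \emph{span} of $(I,J)$, and we call it \emph{wide} if $X$ contains a whole segment. If there are wide spans, choose one with the fewest edges, say $S_0=I_0X_0J_0$, and a segment $A\subseteq X_0$. Otherwise let $A$ be any segment.

Let $s,t$ be the ends of $A$, and let $B_s,B_t$ be the other segments at $s,t$. Let $\Omega$ consist of the two far ends of $B_s$ and $B_t$, together with the ends of $S_0$ if $S_0$ exists. Thus $|\Omega|\le4$.

\medskip\noindent\textbf{Claim}: Let $I\subseteq A$ be bent, and let $J$ be a partner of $I$ with no inner vertex in $\Omega$. Then $J\subseteq B_s$ or $J\subseteq B_t$.

\medskip\noindent\textit{Proof.} We first show that some span of $(I,J)$ is not wide. This is clear if $S_0$ does not exist. Otherwise $J$ is a subpath of $S_0$ or of the second arc between $I_0$ and $J_0$. In the latter case $I_0,I,J_0,J$ appear in this cyclic order, contrary to Lemma~\ref{crossing}. In the former case a span of $(I,J)$ lies in $S_0$ and omits $I_0$ or $J_0$, so it is not wide.

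The arc of this span leaves $A$ through $s$, say, and does not contain all of $B_s$. So $J$ contains an edge of $B_s$. The far end of $B_s$ is not an inner vertex of $J$, and hence $J\subseteq B_s$. \hfill$\blacksquare$

\medskip
Let $M$ be the subpath of $A$ formed by the vertices in neither tail. By the definition of the tails, the $t$-partner of a subpath of $M$ has no edge in $B_s$, and its $s$-partner has no edge in $B_t$.

Suppose that $M$ contains ten edge-disjoint bent subpaths. Their $t$-partners have no inner vertices in common, since the values of $\varphi_{A,t}$ at these vertices lie in disjoint open intervals. The same holds for their $s$-partners. So at most eight of the ten have a partner with an inner vertex in $\Omega$. Let $I$ and $I'$ be two of the others, with $I$ closer to $s$. By the claim, the $t$-partner $J$ of $I$ lies in $B_t$, and the $s$-partner $J'$ of $I'$ lies in $B_s$. Then $I,I',J,J'$ appear in this cyclic order, contrary to Lemma~\ref{crossing}.

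By repeatedly cutting off a minimal bent initial subpath, we can therefore write $M$ as a union of at most ten shortest paths and nine edges. The segment $A$ consists of $M$, its two tails, and at most two further edges. Lemma~\ref{tail} completes the proof.
\end{proof}

\subsection{The algorithm}\label{algo}

\begin{lemma}\label{list}
Given $G$, $c$, and $R$, one can compute in time $n^{O(k)}$ a list of edge sets that contains $C$ whenever $(G,c,R)$ is a cycle instance.
\end{lemma}

\begin{proof}
For $k=2$, the cycle $C$ is the cheapest union of two edge-disjoint paths between the terminals. For $k\ge3$, enumerate all $O(1)$-constructible paths $A$ that join two terminals $s,t$, have an inner vertex $z$, and have no inner terminal. For each of them, split every inner vertex of $A$ into two vertices, one incident to its two edges of $A$ and the other to its remaining edges. Let $z$ now denote the copy on $A$. Recurse with the $k-1$ terminals $(R\setminus\{s,t\})\cup\{z\}$. The edge set never changes, so the total time is $n^{O(k)}$.

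By Lemma~\ref{segment}, one of the enumerated paths is a segment. For this choice, $C$ is still a cycle through the terminals. Every $2$-edge-connected subgraph through the new terminals contains all of $A$. So it gives a $2$-edge-connected subgraph of $G$ through $R$ with the same edges. Hence the new instance is a cycle instance with optimum $C$, and induction applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{steiner}]
Assume $k\ge2$. Replace each vertex of degree $d\ge4$ by a cycle of $d$ edges of cost $0$, attaching one old edge to each of its vertices. A replaced terminal is represented by one vertex of its cycle. Then subdivide every edge, giving one half the old cost and the other cost $0$. These operations preserve the optimum. Scale the costs to integers, number the edges $e_1,\dots,e_m$, and replace $c_{e_i}$ by $2^{m+1}c_{e_i}+2^i$. Now costs are positive, distinct edge sets have distinct costs, and the new optimum $H$ is optimal for the old costs.

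As $H$ has maximum degree at most three, it is $2$-vertex-connected. Start with a cycle of $H$ through two terminals, and add an ear of $H$ through each terminal that is still missing. By optimality, the result is all of $H$. So the set $R'$ of terminals and vertices of degree three in $H$ has at most $3k$ elements. No two of them are adjacent, and every cycle of $H$ contains at least two of them.

Let $C$ be a cycle of $H$ and $U=R'\cap V(C)$. Replacing $C$ in $H$ by any $2$-edge-connected subgraph $Z$ containing $U$ gives a feasible solution: after contracting $Z$, it arises from $H/C$ by identifying vertices and deleting loops. Therefore $(G,c,U)$ is a cycle instance with optimum $C$.

For every vertex set $U$ with $2\le|U|\le3k$, apply Lemma~\ref{list}, and let $C_U$ be the cheapest listed $2$-edge-connected subgraph containing $U$, if there is one. Enumerate the $n^{O(k)}$ multigraphs of maximum degree at most three on at most $3k$ vertices of $G$. For each of them, form the union of the $C_U$ over the vertex sets $U$ of its $2^{O(k)}$ cycles. For the multigraph obtained from $H$ by suppressing all vertices outside $R'$, this union is $H$. So we return the cheapest feasible union.
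\end{proof}

\section{Easy and hard sign patterns}\label{signs}

\begin{theorem}\label{main}
Given a graph $G$ and weights $w\colon E(G)\to\Q$, a $2$-edge-connected subgraph of maximum weight can be found in time $n^{O(\kappa)}$, where $\kappa=\kappa(G^+)$.
\end{theorem}

If $G^+$ is a star, the leaves that we use have to be linked to each other or to the center. The parity in the odd star inequalities comes from this matching problem. We will show that in general all but $O(\kappa)$ of the pendant paths of the bridge forest can be treated in the same way.

First contract in $G$ all edges that lie on cycles of $G^+$, and delete loops. We keep the name $G$, so that the bridge forest $F$ is now a subgraph of $G$. Give each vertex of $F$ a \emph{prize} $p$ equal to the positive weight contracted into it. Give each edge $e$ of $F$ the prize $w_e$ and the cost $c_e=0$, and every other edge the cost $c_e=-w_e\ge0$. Our problem is equivalent to maximizing
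\[
\val(H)=p(H\cap F)-c(H)
\]
over all $2$-edge-connected subgraphs $H$ of the new graph. Indeed, contracting a solution does not decrease its value, and expanding the contracted vertices of $H$ gives a $2$-edge-connected subgraph of weight $\val(H)$.

Adding a path of $F$ between two vertices of $H$ preserves $2$-edge-connectivity and does not decrease $\val(H)$. So some optimal solution is \emph{closed}, which means that it meets each tree of $F$ in a subtree or not at all.

\subsection{Legs}

For $R\subseteq V(F)$, let $\langle R\rangle$ be the union of $R$ and all paths of $F$ with both ends in $R$. We call $R\ne\emptyset$ a \emph{root set} if it contains every branch vertex that lies in $\langle R\rangle$. Its \emph{legs} $L_1,\dots,L_m$ are the maximal nontrivial paths of $F$ that start in $R$, use no edge of $\langle R\rangle$, and contain no branch vertex except possibly the first vertex. They are disjoint outside $R$. For $t\in V(L_i)$, let $p_i(t)$ be the prize of the part of $L_i$ up to $t$, not counting the first vertex.

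Fix a root set $R$. In this subsection we identify all its vertices to one vertex $\rho$. The legs then form a tree $S$ with root $\rho$. Let $N$ be the set of edges outside $S$, and let $S_i$ consist of $\rho$ and the vertices of all legs other than $L_i$.

A \emph{service for $i$ at a vertex $v$} consists of
\begin{itemize}
\item a \emph{tip} $t_i\in V(L_i)$ and a vertex $u_i$ of $L_i[\rho,t_i]$;
\item a set $Y_i\subseteq N$ such that no edge of $L_i[u_i,t_i]$ is a bridge of $L_i\cup Y_i$;
\item a $u_i$--$v$ path $Q_i$ with edges in $N$.
\end{itemize}
Its \emph{price} is $c(Y_i)+c(Q_i)-p_i(t_i)$. The condition on $Y_i$ says that $L_i\cup Y_i$ contains two edge-disjoint $u_i$--$t_i$ paths. So the minimum price $d_i(v)$ can be computed with minimum cost flows and shortest paths.

A \emph{group} is a set $K\subseteq[m]$ with $1\le|K|\le3$. It is \emph{served} by services for its members at a common vertex $v$, where we require $v\in S_i$ if $K=\{i\}$. Let $g(K)$ be the minimum of $\sum_{i\in K}d_i(v)$ over the allowed vertices $v$. This is finite, as $v=\rho$ shows. For $I\subseteq[m]$, let $\mu(I)$ be the minimum of $\sum_K g(K)$ over the partitions of $I$ into groups. Using the best vertex of a triple for its three pairs verifies the inequality of Theorem~\ref{simplex}. Thus $\mu(I)$ can be computed in polynomial time.

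\begin{lemma}\label{groups}
\begin{enumerate}[(i)]
\item If a group $K$ is served, then for each $i\in K$ there are two edge-disjoint $t_i$--$\rho$ paths in $S\cup\bigcup_{j\in K}(Y_j\cup Q_j)$.
\item Let $H$ be a $2$-edge-connected subgraph that contains $\rho$ and meets each leg $L_i$ in a path $L_i[\rho,t_i]$. Then $[m]$ can be partitioned into groups that are served with the tips $t_i$, such that all $Y_i$ and $Q_i$ are pairwise edge-disjoint parts of $H$ and each graph $W_i=L_i[\rho,t_i]\cup Y_i\cup Q_i$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The paths $Q_j$ join $u_i$ to a vertex of $S_i$ without using edges of $S$. So no edge of $L_i[\rho,u_i]$ is a bridge. By the choice of $Y_i$, neither is any edge of $L_i[u_i,t_i]$.

(ii) Consider the components of $(V(H),E(H)\cap N)$. A component is \emph{private to $i$} if it meets $L_i$ but not $S_i$. Let $Y_i$ consist of the edges of all components private to $i$. Let $u_i$ be the last vertex of $L_i[\rho,t_i]$ whose component is not private to $i$.

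Let $f$ be an edge of $L_i[u_i,t_i]$. Since $f$ is not a bridge of $H$, some path of $H$ with edges in $N$ joins the two components of $S-f$. It contains a vertex of $L_i$ beyond $u_i$, so it lies in a component private to $i$. Hence $f$ is not a bridge of $L_i\cup Y_i$.

No private component contains any $u_j$. We form the groups separately in each component $\Gamma$, from the indices $i$ with $u_i\in V(\Gamma)$. If there is exactly one such index $i$, then $\Gamma$ meets $S_i$, and we let $Q_i$ be a path from $u_i$ to $S_i$ in $\Gamma$. If there are at least two, set one aside if their number is odd. Pair up the others so that the paths between paired vertices $u_i$ in a spanning tree of $\Gamma$ have as few edges in total as possible. These paths are edge-disjoint, since two pairs sharing an edge could be re-paired with fewer edges. Each pair is served at a vertex of its path. From the vertex set aside, if any, walk to the first vertex $v$ on one of these paths, and serve the resulting triple at $v$.
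\end{proof}

\subsection{Few legs suffice for the roots}

After undoing the identification, the vertices of $R$ have to be $2$-edge-connected to each other. This might seem to require the edges of many groups. The next lemma shows that it does not.

\begin{lemma}\label{few}
Let $H$ be $2$-edge-connected and $\emptyset\ne R\subseteq V(H)$. Let $W_1,\dots,W_m$ be edge-disjoint subgraphs of $H$, all of whose components meet $R$. For $J\subseteq[m]$, obtain $H_J$ from $H$ by deleting the edges of all $W_i$ with $i\notin J$. Then there is a set $J$ with $|J|\le6|R|$ such that any two vertices of $R$ are joined by two edge-disjoint paths in $H_J$.
\end{lemma}

\begin{proof}
Assume $|R|\ge2$. For a partition of $R$ into nonempty sets $R_1$ and $R_2$, let $\lambda_J(R_1,R_2)$ be the maximum number of edge-disjoint $R_1$--$R_2$ paths in $H_J$.

\medskip\noindent\textbf{Claim}: If $\lambda_J(R_1,R_2)\le1$, then it can be increased by adding at most two indices to $J$.

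\medskip\noindent\textit{Proof.} A maximum flow from $R_1$ to $R_2$ in $H_J$ has an augmenting path $Q$ in $H$. Each edge of $Q$ outside $H_J$ lies in a component of some $W_i$ with $i\notin J$. Give it color $1$ if this component meets $R_1$, and color $2$ otherwise. If there is an edge of color $2$, let $f$ be the first one, and replace the part of $Q$ from $f$ on by a path to $R_2$ in the component of $f$. If an edge of color $1$ remains, let $f'$ be the last one, and replace the part up to and including $f'$ by a path from $R_1$ in the component of $f'$. The new edges carry no flow. We obtain an augmenting walk that needs at most two new indices. \hfill$\blacksquare$

\medskip
Start with $J=\emptyset$. After at most $|R|-1$ applications of the claim, $R$ lies in one component of $H_J$. Fix a tree in $H_J$ that contains $R$ and has all its leaves in $R$. A partition with $\lambda_J=1$ is induced by a bridge of $H_J$, and hence by an edge of this tree. The edges of the tree induce at most $2|R|-3$ different partitions. Applying the claim once to each of them, where necessary, gives the result.
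\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\st(U)$ be the minimum cost of a $2$-edge-connected subgraph containing $U$. Enumerate all root sets $R$ with $|R|\le\kappa$, all sets $J\subseteq[m]$ of at most $18\kappa$ legs of $R$, and all tips $t_j\in V(L_j)$ for $j\in J$. For each choice compute
\begin{equation}\label{formula}
p(\langle R\rangle)+\sum_{j\in J}p_j(t_j)-\st\bigl(R\cup\{t_j\mid j\in J\}\bigr)-\mu([m]\setminus J).
\end{equation}
By Theorems~\ref{steiner} and~\ref{simplex}, this takes time $n^{O(\kappa)}$.

Every finite value of \eqref{formula} yields a solution that is at least as good. To see this, take the union of $F$, the subgraph attaining $\st$, and the services attaining $\mu$. By Lemma~\ref{groups}(i), the vertices of $R$ and all tips lie in one $2$-edge-connected class of this union. The subgraph induced by this class contains $\langle R\rangle$ and each leg up to its tip. As prizes and costs are nonnegative, its value is at least \eqref{formula}.

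Conversely, let $H$ be a closed optimal solution. If $H$ misses $F$, the empty graph is optimal. Otherwise let $R$ consist of all branch vertices in $H$ and one vertex of $H$ in each tree of $F$ that $H$ meets. Then $R$ is a root set with $|R|\le\kappa$. Moreover, $H\cap F$ consists of $\langle R\rangle$ and an initial part of each leg $L_i$, ending at some vertex $t_i$.

Apply Lemma~\ref{groups}(ii) to $H$ with $R$ identified. Each $W_i$ is connected and contains $\rho$, so its components in $H$ all meet $R$. Take the index set given by Lemma~\ref{few}, and enlarge it to a union $J$ of groups. Then $|J|\le18\kappa$. By Lemmas~\ref{few} and~\ref{groups}(i), the set $R\cup\{t_j\mid j\in J\}$ lies in one $2$-edge-connected class of $H_J\cup F$. Therefore
\begin{align*}
\st\bigl(R\cup\{t_j\mid j\in J\}\bigr)&\le c(H)-\sum_{i\notin J}\bigl(c(Y_i)+c(Q_i)\bigr),\\
\mu([m]\setminus J)&\le\sum_{i\notin J}\bigl(c(Y_i)+c(Q_i)-p_i(t_i)\bigr).
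\end{align*}
So \eqref{formula} is at least $\val(H)$ for this choice. The best solution found, or the empty graph, is optimal.
\end{proof}

\subsection{Hard sign patterns}

We can now answer the question of the introduction.

\begin{theorem}\label{dichotomy}
Let $\mathcal G$ be a class of graphs that is closed under induced subgraphs. Consider the maximum weight $2$-edge-connected subgraph problem on the instances with $G^+\in\mathcal G$. It is solvable in polynomial time if the induced matching number is bounded on $\mathcal G$, and NP-hard otherwise.
\end{theorem}

\begin{proof}
The first part follows from Observation~\ref{induced} and Theorem~\ref{main}. If the induced matching number is unbounded, then $\mathcal G$ contains all matchings. Let $\Gamma$ be a simple graph on $q\ge3$ vertices, and give its edges weight $-1$. At each vertex $v$ attach a triangle $vv'v''$, with weight $q+1$ on $v'v''$ and $0$ on the other two edges. Then $G^+$ is a matching. A solution of weight at least $q^2$ has to contain all $q$ triangles and a spanning $2$-edge-connected subgraph of $\Gamma$ with at most $q$ edges. Such a solution exists if and only if $\Gamma$ is Hamiltonian.
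\end{proof}

Branch vertices alone already force the exponent in Theorem~\ref{main} to grow.

\begin{theorem}\label{w1}
The problem is W[1]-hard with parameter $\kappa(G^+)$, even if $G^+$ is a tree of diameter four. If the exponential time hypothesis holds, it has no algorithm with running time $f(\kappa)\,n^{o(\kappa/\log\kappa)}$ for any computable function $f$.
\end{theorem}

\begin{proof}
We reduce from binary constraint satisfaction over an alphabet $\Sigma$, with a $3$-regular constraint graph that has $k$ edges. This problem is W[1]-hard in $k$, and under the exponential time hypothesis it cannot be solved in time $f(k)|\Sigma|^{o(k/\log k)}$ \cite{Mar10,KMPS24}. Assume that every constraint allows some pair of values.

The tree $G^+$ has a root $o$ with a child $x_e$ for each constraint $e=\{i,j\}$. For every pair of values $(\sigma,\tau)$ that $e$ allows for $(i,j)$, attach two \emph{twin} leaves to $x_e$. Thus $\kappa(G^+)=k+2$. Let $q$ be the number of leaves and $\Delta=2k+1$. Join twins by an edge of cost $2\Delta$. Add a vertex $v_{i,\sigma}$ for each variable $i$ and value $\sigma$. Join the twins for $(\sigma,\tau)$ to $v_{i,\sigma}$ and $v_{j,\tau}$, respectively, by \emph{outgoing} edges of cost $\Delta+1$. The weight of each of these edges is minus its cost, and the edges of $G^+$ have weight $\Delta q+2k+1$.

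A solution has weight at least $w(G^+)-\Delta q-2k$ if and only if it contains $G^+$ and has cost at most $\Delta q+2k$. Consider such a solution. Its cost is $\Delta$ times the number of incidences between leaves and negative edges, plus the number of outgoing edges. Every leaf needs a negative edge, so it has exactly one, and there are at most $2k$ outgoing edges. As $ox_e$ is not a bridge, some leaf at $x_e$ uses its outgoing edge, and then so does its twin. Hence exactly one pair of twins at each $x_e$ uses outgoing edges. For each variable $i$, exactly three edges of the solution therefore end in $\{v_{i,\sigma}\mid\sigma\in\Sigma\}$. No vertex has degree one, so all three end in the same vertex. This defines a satisfying assignment.

Conversely, given a satisfying assignment, take $G^+$, the outgoing edges of the $k$ selected pairs of twins, and the edges between all other twins. Every edge lies on a cycle, and the cost is $\Delta q+2k$.
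\end{proof}

\section{Separating valid inequalities}\label{sep}

A valid inequality $w^\top x\le\beta$ for $\TECSP(G)$ has \emph{level $k$} if some set of at most $k$ vertices meets every edge with $w_e>0$. Let $\mathcal P_k(G)$ be the set of points that satisfy all valid inequalities of level $k$. Then
\[
\mathcal P_1(G)\supseteq\mathcal P_2(G)\supseteq\dots\supseteq\mathcal P_{|V(G)|}(G)=\TECSP(G).
\]
The box, asymmetric cut, and odd star inequalities of \cite{BCJ24} have level $1$. The connectivity cut inequalities have level $2$, and a coparallel class inequality on $r$ components has level $r$. Thus $\mathcal P_2(G)$ is contained in the linear relaxation of the basic model of \cite{BCJ24}, and it includes every extension of the odd star inequalities that keeps a star as its positive support.

\begin{theorem}\label{separation}
Given a graph $G$, an integer $k\ge1$, and $\bar x\in\Q^{E(G)}$, one can find a valid inequality of level $k$ that $\bar x$ violates, or decide that $\bar x\in\mathcal P_k(G)$, in time $n^{O(k)}$.
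\end{theorem}

\begin{proof}
For $K\subseteq V(G)$ with $|K|\le k$, let
\[
\mathcal Q_K=\TECSP(G)+\mathrm{cone}\{\chi^{\{e\}}\mid e\text{ has no end in }K\}.
\]
An inequality $w^\top x\le\beta$ is valid for $\mathcal Q_K$ if and only if it is valid for $\TECSP(G)$ and $K$ meets every edge with $w_e>0$. Hence $\mathcal P_k(G)=\bigcap_K\mathcal Q_K$.

Consider maximizing $w^\top x$ over $\mathcal Q_K$. If some positive edge misses $K$, it gives an unbounded direction. Otherwise $G^+$ has no matching with more than $k$ edges. Then $\kappa(G^+)\le4k$ by Observation~\ref{induced}, and Theorem~\ref{main} finds an optimal point in time $n^{O(k)}$. The polyhedron $\mathcal Q_K$ is generated by $0/1$-vectors, so the polynomial equivalence of optimization and separation \cite{GLS88} lets us separate over it in time $n^{O(k)}$. We do this for each $K$.
\end{proof}

\section{Conclusion}\label{conclusion}

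For hereditary classes of sign patterns, the induced matching number of $G^+$ decides whether one can optimize over $\TECSP(G)$ in polynomial time, provided that $\mathrm{P}\ne\mathrm{NP}$. The resulting algorithms have large exponents and are not meant for practical use. For classes that are not hereditary, bounded $\kappa$ is sufficient for tractability, but we do not know whether it is necessary. A natural test case is the following.

\begin{question}
Is the problem polynomial if $G^+$ is a caterpillar?
\end{question}

The separation algorithm uses the ellipsoid method and gives no explicit inequalities.

\begin{question}
What is a linear description of $\mathcal P_1(G)$?
\end{question}

Finally, the reduction to maximum degree three in Section~\ref{algo} is specific to edge connectivity.

\begin{question}
Does Theorem~\ref{steiner} hold for $2$-vertex-connected subgraphs?
\end{question}

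\end{document}
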